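# Subexponential Smoothed Bounds for All Improvement Heuristics on Well-Scaled Convex LP-type Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for LP-type problems keep a basis and repeatedly replace it by a better basis of some superset. The heuristics that select this superset in practice usually have no runtime analysis. We bound the number of steps of all such algorithms at once, on randomly perturbed input.

Consider a convex program with $n$ constraints and combinatorial dimension $\delta$. We assume a bounded domain and objective, Lipschitz constraints and a strictly feasible point, and we perturb only the right-hand sides and the linear part of the objective. The longest possible run then has expected length $n^{O(\delta^{2/3})}$, times a fixed polynomial in the number of variables and the scaling and noise parameters. No smoothness is needed, and any number of constraints may enter in one step.

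For smallest enclosing balls and ellipsoids of perturbed input in the unit cube, the bound improves to $\exp(O(\sqrt{\delta\log\delta\log n}))$ times a polynomial. For these two problems, the Rublev–Friedman algorithm makes a polynomial expected number of passes, in every dimension and for every scanning order. We also show that runs of length $2^{\Omega(\sqrt\delta)}$ survive the perturbation in quadratic programs, and that exponentially long runs survive it without convexity.

## 1 Introduction

The LP-type problems of Matoušek, Sharir and Welzl [18] include linear programming and the problems of finding smallest enclosing balls and ellipsoids. Such a problem has a set $H$ of $n$ constraints, and every $G\subseteq H$ has an optimal value $w(G)$. A *basis* of $G$ is a minimal subset with the same value. The *combinatorial dimension* $\delta$ bounds the size of the bases.

A simple way to solve the problem is to keep a basis, add violated constraints, and compute a basis of the enlarged set. This produces an *improving sequence*: bases $B_0,\dots,B_\ell$ of finite value with
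$$w(B_{t-1})<w(B_t)=w(B_{t-1}\cup B_t),\qquad t=1,\dots,\ell .$$
The *gain* of step $t$ is $w(B_t)-w(B_{t-1})$. We call the largest possible $\ell$ the *height* of the problem.

Improving sequences are generated by the dual simplex method on nondegenerate input, by the randomized algorithm of [18], by farthest-first pivoting [9, 13], and by the scanning algorithm of Rublev and Petunin [20] and Friedman [10]. So is the run of any constraint generation method that retains its current basis. Welzl's algorithm [22], which fixes points on the boundary, is not of this form.

Specific randomized algorithms have subexponential worst-case bounds [12, 18], but the proofs depend on how the constraints are selected. Galkovsky, Gärtner and Rublev [11] met this difficulty with their *domination heuristic*. Even discarding a useless constraint can send an algorithm along another path, so they had to redo the analysis. They also asked for a nontrivial bound on the number of passes of the Rublev–Friedman algorithm.

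A bound on the height would cover all paths and hence all heuristics. In the worst case the height is exponential [15]. The experiments in [11], however, mostly use random input. We work in the more general setting of smoothed analysis [21]. A random number is called *$\phi$-bounded* if it lies in $[0,1]$ and has a density of at most $\phi$. For example, an adversary may prescribe the number up to uniform noise of width $1/\phi$. We prove the following.

1. **Convex programs (Theorem 4.1).** Take a convex program in $[0,1]^d$ with objective in $[0,1]$, with 1-Lipschitz constraints, and with a point that satisfies them with margin $\gamma$. Add independent $\phi$-bounded noise to the right-hand sides and to the linear part of the objective. The expected height is at most $(d\phi/\gamma)^{O(1)}\,n^{O(\delta^{2/3})}$.

2. **Balls and ellipsoids (Corollary 3.1).** For input with independent $\phi$-bounded coordinates, the expected height is at most $\mathrm{poly}(n,d,\phi)\exp(O(\sqrt{\delta\log\delta\log n}))$. The Rublev–Friedman algorithm makes $\mathrm{poly}(n,d,\phi)$ passes in expectation, with or without the convex hull heuristic of [11].

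3. **Limits (Theorems 5.1 and 5.2).** Perturbed strongly convex quadratic programs can have height $2^{\Omega(\sqrt\delta)}$. With a nonconvex domain, the height can be $2^{\Omega(\delta)}$.

These bounds count steps and passes. They say nothing about the cost of one basis computation.

The published smoothed upper bounds for the simplex method that we know of are polynomial, but they concern linear programs and the shadow vertex rule [2, 3, 21]. Perturbed right-hand sides are studied in [2]. When zero entries are left unperturbed, several rules have superpolynomial lower bounds [2, 5]. This does not conflict with our result, since we perturb every right-hand side and every objective coefficient.

Some ideas come from the smoothed analysis of local search. Etscheid and Röglin [8] look for many independent near-ties in a stretch of steps. Manthey and Röglin [17] exploit that few points lie close to a decision boundary. Convex programs pose two further difficulties: the value of a basis is nonlinear in the noise, and a step of tiny gain can move the solution far. We handle both with a higher-order isolation lemma, applied once to solutions and once to Lagrange multipliers.

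Section 2 establishes the geometric facts for ellipsoids and balls, and Section 3 turns them into runtime bounds. Section 4 treats general convex programs and can be read independently. Section 5 contains the lower bounds. Throughout, $n\ge2$, $\delta\ge1$ and $N=n+1$. There are at most $N^j$ sets of at most $j$ constraints, so the height is always less than $N^\delta$.

## 2 Smallest Enclosing Ellipsoids and Balls

For both problems we define a *slack*, which is negative exactly for violated constraints. We show that a small gain changes slacks only a little, and that a slack is unlikely to be close to zero.

**LEMMA 2.1.** *Let $p\in\mathbb R^d$ have independent $\phi$-bounded coordinates, and let $K$ be compact and convex. Then $p\in(K+[-t,t]^d)\setminus\operatorname{int}K$ with probability at most $2d\phi t$.*

*Proof.* Add the $d$ segments that generate the cube to $K$ one after another. The region gained in step $j$ meets every line parallel to the $j$-th axis in length at most $2t$, so it has probability at most $2\phi t$. The boundary of $K$ has probability zero. ∎

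**2.1 Ellipsoids.** The input consists of $n$ points in $\mathbb R^d$ with independent $\phi$-bounded coordinates. We may take $\delta=d(d+3)/2$ [22]. Sets that do not affinely span $\mathbb R^d$ have value $-\infty$.

We use John's theorem [14]. An enclosing ellipsoid $E$ of a spanning set $G$ is the smallest one if and only if
$$E=\{p:(p-\mu)^T\Sigma^{-1}(p-\mu)\le d\},$$
where $\mu$ and $\Sigma$ are the mean and covariance of a probability distribution $\lambda$ on $G\cap\partial E$. In that case $\mu+(E-\mu)/d\subseteq\operatorname{conv}G$. Hence all points of a basis lie on $\partial E$, and $E-\mu\subseteq[-d/2,d/2]^d$.

Write $\hat p=(p,1)$ and $A=\sum_p\lambda_p\hat p\hat p^T$. Then $\det A=\det\Sigma$ and $\hat p^TA^{-1}\hat p=1+(p-\mu)^T\Sigma^{-1}(p-\mu)$. We define value and slack by
$$w(G)=3\ln\det A,\qquad s(p,E)=\ln\frac{d+1}{\hat p^TA^{-1}\hat p}.$$
Up to an additive constant, $w(G)$ equals $6\ln\operatorname{vol}E$.

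**PROPERTY 2.1.**

*(i) A step of gain $\Delta<1$ changes every slack by at most $\sqrt\Delta$.*

*(ii) Let $E$ be the smallest enclosing ellipsoid of a fixed spanning set in $[0,1]^d$. Every input point $p$ satisfies $\Pr[|s(p,E)|\le\tau]\le8d^2\phi\tau$.*

*(iii) With probability at least $1-N^{-\delta}$, all finite values lie in an interval of length $O(d^3\log(nd\phi))$.*

*Proof.* (i) Let $A$ and $A'$ be the matrices before and after the step, and let $e^{u_0},\dots,e^{u_d}$ be the eigenvalues of $A'^{-1}A$. The new ellipsoid contains the old basis, so
$$\sum_je^{u_j}=\sum_p\lambda_p\,\hat p^TA'^{-1}\hat p\le d+1.$$
It follows that
$$\Delta=-3\sum_ju_j\ge3\sum_j(e^{u_j}-1-u_j)\ge\sum_j\min(u_j^2,1).$$
Thus $|u_j|\le\sqrt\Delta$ for all $j$. The ratio $\hat p^TA'^{-1}\hat p/\hat p^TA^{-1}\hat p$ lies between the smallest and the largest eigenvalue.

(ii) We may assume $\tau\le1/4$. Define $\rho\ge0$ by $\hat p^TA^{-1}\hat p=1+d\rho^2$. If $|s(p,E)|\le\tau$, then
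$$|\rho-1|\le|\rho^2-1|\le\tfrac{d+1}{d}(e^\tau-1)\le4\tau.$$
Apply Lemma 2.1 with $K=\mu+(1-4\tau)(E-\mu)$ and $t=4d\tau$.

(iii) An input point is within distance $t$ of a fixed hyperplane with probability at most $2\sqrt d\,\phi t$. Put $t=N^{-\delta-d-1}/(2d^{3/2}\phi)$. With probability at least $1-N^{-\delta}$, in every sequence of $d+1$ distinct input points, each point after the first has distance at least $t$ from the affine hull of its predecessors. All ellipsoids in question then have volume between $t^d/d!$ and $d^d$. ∎

**2.2 Balls of Balls.** Now the input consists of $n$ balls with centers in $[0,1]^d$ and radii in $[0,1]$, and all these numbers are independent. For each ball, we require that its radius or all its center coordinates be $\phi$-bounded. Points are balls of radius zero. We may take $\delta=d+1$ [9].

If a nonempty set has the smallest enclosing ball $(z,\rho)$, we give it the value $4\rho^2$. The slack of an input ball $(p,r)$ is $\rho-r-\|p-z\|$. By convexity, the balls of a basis have slack zero.

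**PROPERTY 2.2.** *A step of gain $\Delta$ changes every slack by at most $\sqrt\Delta$. For fixed $(z,\rho)$, the slack of an input ball lies in $[-\tau,\tau]$ with probability at most $4d\phi\tau$. All finite values lie in $[0,9d]$.*

*Proof.* Let the step lead from $(z,\rho)$ to $(z',\rho')$. Some ball $(p,r)$ of the old basis has $(p-z)\cdot(z'-z)\le0$, since otherwise a small move of $z$ towards $z'$ would allow a smaller radius. For this ball,
$$(\rho'-r)^2\ge\|p-z'\|^2\ge(\rho-r)^2+\|z'-z\|^2.$$
Hence both $\|z'-z\|$ and $\rho'-\rho$ are at most $\sqrt{\rho'^2-\rho^2}=\sqrt\Delta/2$.

The second claim is immediate for a $\phi$-bounded radius. For a random center, condition on $r$ and use Lemma 2.1 with $t=2\tau$ and the ball of radius $\max(\rho-r-\tau,0)$ around $z$. The last claim follows from $\rho\le\sqrt d/2+1$. ∎

## 3 An Abstract Framework

**3.1 Stable LP-type Problems.** A constraint $h$ *violates* $G$ if $w(G\cup\{h\})>w(G)$. The pair $(H,w)$ is an LP-type problem if $w$ is monotone under inclusion and nested sets of equal finite value have the same violators. Consequently, a basis $B\subseteq G$ of finite value is a basis of $G$ exactly if no element of $G$ violates it.

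We consider LP-type problems of combinatorial dimension at most $\delta$ whose constraints $h_1,\dots,h_n$ are independent random objects. Sets of constraints are identified with their index sets. Every set $G$ of finite value has a *solution* $x(G)$. The value and the solution depend only on the constraints in $G$, and nested sets of equal finite value have the same solution.

We also assume a real slack function $s$ such that $h$ violates $G$ exactly if $s(h,x(G))<0$. The elements of a basis have slack zero at its solution. For $\psi,R\ge1$, we call the problem *$(\psi,R)$-stable* if three conditions hold.

**CONDITION 3.1. (Stability)** A step of gain $\Delta<1$ changes every slack by at most $\sqrt\Delta$.

**CONDITION 3.2. (Spread)** For every fixed possible solution $x$, every $i$ and every $\tau>0$, we have $\Pr[|s(h_i,x)|\le\tau]\le\psi\tau$.

**CONDITION 3.3. (Range)** With probability at least $1-N^{-\delta}$, all finite values lie in an interval of length $R$.

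**3.2 Arbitrary Improving Sequences.** During a stretch of small gains, all constraints involved stay nearly tight. There are few such constraints outside any one basis, so the stretch soon runs out of bases.

**THEOREM 3.1.** *The expected height of a $(\psi,R)$-stable problem is at most*
$$2R\psi^2n^2(3\delta+3)^3\exp\!\Big(7\sqrt{\delta\ln(3\delta+3)\ln N}\Big)+2.$$

*Proof.* For an integer $k\ge1$, put $\tau=N^{-2\delta/k}/(n\psi)$ and $M=(3\delta+3)^k$. The solution of a fixed index set is independent of the constraints outside that set. By Condition 3.2, the following therefore fails with probability at most $N^\delta(n\psi\tau)^k=N^{-\delta}$:

(∗) For every basis $B$ of finite value, fewer than $k$ constraints outside $B$ have slack in $[-\tau,\tau]$ at $x(B)$.

Assume (∗) and the event of Condition 3.3. Call a step *small* if its gain is at most $(\tau/M)^2$. Suppose that $M$ consecutive steps are small, and let $U$ be the union of their $M+1$ bases.

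Each element of $U$ has slack zero at one of these bases. By Condition 3.1, it has slack in $[-\tau,\tau]$ at all of them. So $|U\setminus B|<k$ for each of these bases $B$, and in particular $|U|\le\delta+k$. The number of possible $B$ is then at most
$$\sum_{j\le k}\binom{\delta+k}{j}\le\Big(\frac{e(\delta+k)}{k}\Big)^k\le M.$$
This is a contradiction, because the $M+1$ bases are distinct.

At most $RM^2/\tau^2$ steps are not small. The height is thus at most
$$M(RM^2/\tau^2+1)\le2R\psi^2n^2M^3N^{4\delta/k}.$$
Choose $k=\lceil\sqrt{\delta\ln N/\ln(3\delta+3)}\rceil$. Each of the two failure events adds at most $1$ to the expectation. ∎

**3.3 The Rublev–Friedman Algorithm.** An algorithm that regularly examines every constraint does much better.

**ALGORITHM 3.1.** Rublev–Friedman algorithm

**Data:** LP-type problem $(H,w)$; a basis $B$ of finite value
**Result:** A basis of $H$

```
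repeat                                    (one pass)
    foreach h in H, in any order, do
        if h violates B then B ← basis(B ∪ {h})
until the pass has not changed B
return B
```

The initial basis and the order of each pass may be chosen by an adversary who sees the perturbed input. Put $q=1/(2n)$ and $\tau=q/\psi$. Call a basis of finite value *almost feasible* if all slacks at its solution are at least $-\tau$. We count such bases by comparison with a random sample, in the manner of Clarkson and Shor [6].

**LEMMA 3.1.** *In a $(\psi,R)$-stable problem, the expected number of almost feasible bases is at most $4$.*

*Proof.* Let $G$ contain each index independently with probability $1-q$. Almost surely, $G$ has at most one basis of finite value. Indeed, two such bases have the same solution, so a constraint outside one of them would have slack zero at its solution. By Condition 3.2 this has probability zero.

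Fix an index set $B$ and condition on its constraints. Suppose that they form a basis of finite value, and let $p_i=\Pr[s(h_i,x(B))\ge0]$ for $i\notin B$. Then
$$\Pr[B\text{ is almost feasible}]\le\prod_{i\notin B}(p_i+q),$$
$$\Pr[B\text{ is a basis of }G]=(1-q)^{|B|}\prod_{i\notin B}\big(q+(1-q)p_i\big).$$
For $p\in[0,1]$ we have $p+q\le(1+q)(q+(1-q)p)$. The first probability is therefore at most $(1+q)^n(1-q)^{-n}\le4$ times the second. Remove the conditioning and sum over $B$. ∎

**THEOREM 3.2.** *On a $(\psi,R)$-stable problem, Algorithm 3.1 makes at most $4R\psi^2n^3+5$ passes in expectation.*

*Proof.* Different passes start with different bases. By Lemma 3.1, an expected number of at most $4$ passes start with an almost feasible one.

At the start of any other pass, some constraint has slack below $-\tau$. Right after it is examined, its slack is nonnegative. At most $n$ steps lie in between. Either one of them has gain at least $1$, or their gains satisfy $\sum_t\sqrt{\Delta_t}\ge\tau$. In both cases the pass gains at least $\tau^2/n$.

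In the event of Condition 3.3, there are at most $Rn/\tau^2=4R\psi^2n^3$ such passes. The complementary event contributes at most $1$. ∎

The *convex hull heuristic* [11] discards an examined object that is not in the current basis but lies in its convex hull.

**COROLLARY 3.1.** *In the input models of Section 2, both problems have expected height $\mathrm{poly}(n,d,\phi)\exp(O(\sqrt{\delta\log\delta\log n}))$. With or without the convex hull heuristic, the expected number of passes of Algorithm 3.1 is $O(d^3\phi^2n^3)$ for balls and $O(d^7\phi^2n^3\log(nd\phi))$ for ellipsoids.*

*Proof.* Properties 2.1 and 2.2 give stability, so only the heuristic needs an argument. All discarded objects lie in the convex hull of the surviving ones. Having slack at least $-\tau$ means being contained in a certain ball or ellipsoid. So if a basis is not almost feasible, some *surviving* object has slack below $-\tau$. This object has nonnegative slack right after it is examined, even if it is discarded at that moment. The proof of Theorem 3.2 applies. ∎

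## 4 Convex Programs

Condition 3.1 fails already for linear programs, where a step of tiny gain can move the solution a long way. This section does without it.

**4.1 The Model.** The following data are arbitrary but fixed:

- a compact convex set $D\subseteq[0,1]^d$;
- a continuous convex function $f:D\to[0,1]$;
- convex functions $g_1,\dots,g_n:D\to\mathbb R$ with $|g_i(x)-g_i(x')|\le\|x-x'\|_\infty$;
- a point $x^\circ\in D$ with $g_i(x^\circ)\le-\gamma$ for all $i$, where $0<\gamma\le1$.

Other bounds on the domain, the objective and the Lipschitz constants reduce to these by scaling. Let $b\in[0,1]^n$ and $c\in[0,1]^d$ have independent $\phi$-bounded coordinates. Put $F(x)=f(x)+c\cdot x$ and
$$w(G)=\min\{F(x):x\in D,\ g_i(x)\le b_i\text{ for all }i\in G\}\in[0,d+1].$$
We write $w_G(b)$ or $w_G(c)$ when one of the two vectors varies.

The function $w_G(c)$ is concave and Lipschitz, and every optimal solution is a supergradient. Optimal solutions are therefore almost surely unique, and the problem is LP-type. Let $\delta$ be any fixed upper bound on the size of the bases. By Helly's theorem, $\delta=d$ is valid.

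By Slater's theorem, every $G$ has a multiplier vector $\lambda=\lambda(G)\ge0$, supported on $G$, such that
$$F(x)+\sum_i\lambda_i\,(g_i(x)-b_i)\ge w(G)\qquad\text{for all }x\in D.\tag{4.1}$$
Taking $x=x^\circ$ gives $\sum_i\lambda_i\le\Lambda:=(d+1)/\gamma$. Taking $x$ optimal for another right-hand side $b'\in[0,1]^n$ gives
$$w_G(b')\ge w_G(b)-\lambda\cdot(b'-b).\tag{4.2}$$
In particular, $w_G(b)$ is continuous. In a basis all multipliers are positive, since by (4.1) a constraint with multiplier zero can be dropped. All constraints of a basis are therefore tight at its optimal solutions.

**4.2 An Isolation Lemma.** Let $W:[0,1]^p\to\mathbb R$ be continuous, and let $L\ge1$. We call $y\in[0,L]^p$ an *$\varepsilon$-slope* of $W$ at $z$ if
$$W(z')\ge W(z)-y\cdot(z'-z)-\varepsilon\qquad\text{for all }z'\in[0,1]^p.$$
The $\varepsilon$-slopes at $z$ form a convex set. We call a set *$(k,\tau)$-thick* if it contains points $y_0,\dots,y_k$ such that the matrix with rows $y_j-y_0$, $1\le j\le k$, has a $k\times k$ minor of absolute value at least $\tau^k$. Every nonempty set is $(0,\tau)$-thick.

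For $k=1$, the next lemma resembles the winner gap bound of Beier and Vöcking [4]. Its qualitative counterpart is the fact that the $k$-fold kinks of a convex function have codimension at least $k$ [1]. The change of variables in the proof is Minty's [19].

**LEMMA 4.1.** *Let $z$ have independent $\phi$-bounded coordinates. The $\varepsilon$-slopes of $W$ at $z$ form a $(k,\tau)$-thick set with probability at most $(3pk\phi L\sqrt\varepsilon/\tau)^k$.*

*Proof.* Fix the column set $I$ of the minor, for which there are at most $p^k$ choices. Condition on the coordinates of $z$ outside $I$. Let $Z\subseteq\mathbb R^{2k}$ be the compact set of pairs $(z_I,y_I)$ such that $y$ is an $\varepsilon$-slope at $z$.

Adding the defining inequalities of two such pairs yields
$$(y_I-y'_I)\cdot(z_I-z'_I)\le2\varepsilon.$$
If $z_I-y_I=z'_I-y'_I$, this says that $\|z_I-z'_I\|\le\sqrt{2\varepsilon}$.

The map $(z_I,y_I)\mapsto(z_I,z_I-y_I)$ preserves volume. Its second component lies in $[-L,1]^k$. Once that component is fixed, the first one lies in a cube of side $\sqrt{2\varepsilon}$. Hence
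$$\operatorname{vol}Z\le\big((1+L)\sqrt{2\varepsilon}\big)^k\le(3L\sqrt\varepsilon)^k.$$

If the required minor exists at $z$, the section of $Z$ over $z_I$ contains a simplex of volume at least $\tau^k/k!$. By Fubini's theorem, the set of such $z_I$ has volume at most $k!\,\tau^{-k}\operatorname{vol}Z$. Its probability is at most $\phi^k$ times that volume. ∎

**4.3 Single Steps.** For the rest of the section, we fix
$$k=\lceil\delta^{1/3}\rceil,\qquad P=200\,kn^2\phi^2\Lambda\,N^{20k^2},$$
$$\tau=P^{-1},\qquad\eta=P^{-4},\qquad\sigma=P^{-5},\qquad\varepsilon=P^{-12}.$$
Then $\delta\sigma\le\eta$, $\varepsilon\le\eta$ and $\varepsilon/\sigma\le\tau$. The nearly optimal points of a set $S$ of constraints form the set
$$X_S=\{x\in D:g_i(x)\le b_i\text{ for all }i\in S,\ F(x)\le w(S)+\eta\}.$$

**LEMMA 4.2.** *With probability at least $1-2N^{-\delta}$, the following holds for all $S$ with $|S|\le\delta$ and all $x\in X_S$: fewer than $2k$ indices $i\notin S$ satisfy $|g_i(x)-b_i|\le\tau$.*

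*Proof.* Fix $S$. For $x\in X_S$ and every $c'$,
$$w_S(c')\le f(x)+c'\cdot x\le w_S(c)+\eta+x\cdot(c'-c).$$
So $X_S$ consists of $\eta$-slopes of $-w_S$ at $c$, with $L=1$. Condition on $b$ and apply Lemma 4.1. The set $X_S$ is $(k,\tau)$-thick with probability at most $(3dk\phi/P)^k\le N^{-20k^3}$.

Now condition on $c$ and $b_S$, which determine $X_S$, and assume that $X_S$ is not $(k,\tau)$-thick. We cover it by few small pieces. There is a $j<k$ such that $X_S$ is $(j,\tau)$-thick but not $(j+1,\tau)$-thick. Choose $x_0,\dots,x_j\in X_S$ and a set $I$ of $j$ columns that maximize the absolute value of the minor.

Every $x\in X_S$ has a unique representation
$$x=x_0+\sum_{l=1}^j\alpha_l(x_l-x_0)+r,\qquad r_I=0.$$
Cramer's rule and maximality give $|\alpha_l|\le1$. Up to sign, each coordinate of $r$ outside $I$ is a $(j+1)\times(j+1)$ minor divided by the chosen minor. Thus $\|r\|_\infty\le\tau$.

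Divide $[-1,1]^j$ into at most $(3k/\tau)^k$ boxes of side at most $\tau/k$, and classify the points of $X_S$ by the box that contains $\alpha$. Each class has $\ell_\infty$-diameter at most $3\tau$. Select a representative from each nonempty class.

If $|g_i(x)-b_i|\le\tau$, the representative $\bar x$ of $x$ satisfies $|g_i(\bar x)-b_i|\le4\tau$. For fixed $\bar x$ and $i\notin S$, these events are independent and have probability at most $8\phi\tau$ each. The probability that $2k$ of them occur at some representative is at most
$$(3k/\tau)^k(8n\phi\tau)^{2k}=(192\,kn^2\phi^2\tau)^k\le N^{-20k^3}.$$
Summing over the at most $N^\delta\le N^{k^3}$ sets $S$ completes the proof. ∎

Call a constraint $i$ of a basis $B$ *heavy* if $\lambda(B)_i\ge\sigma$, and *light* otherwise.

**LEMMA 4.3.** *In the event of Lemma 4.2:*

*(i) every basis has fewer than $2k$ light constraints;*

*(ii) every step from $B$ to $B'$ with gain at most $\varepsilon$ has $|B'\setminus B|<2k$ and $|B\setminus B'|<4k$.*

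*Proof.* (i) Let $S$ be the set of heavy constraints of $B$. Everywhere on $D$ we have $g_i(x)-b_i\le g_i(x^\circ)+1\le1$. Evaluating (4.1) for $B$ at an optimal solution of $S$ therefore gives
$$w(B)\le w(S)+\delta\sigma\le w(S)+\eta.$$
So an optimal solution of $B$ lies in $X_S$. All constraints of $B\setminus S$ are tight there, and Lemma 4.2 applies.

(ii) Let $x'$ be optimal for $B\cup B'$. It is also optimal for $B'$, so all constraints of $B'$ are tight at $x'$. Since $x'\in X_B$, we get $|B'\setminus B|<2k$.

By (4.1),
$$\sum_{i\in B}\lambda(B)_i\,(b_i-g_i(x'))\le F(x')-w(B)\le\varepsilon,$$
and all terms are nonnegative. Each heavy constraint $i$ of $B$ thus has $|g_i(x')-b_i|\le\varepsilon/\sigma\le\tau$. Since $x'\in X_{B'}$, fewer than $2k$ of them lie outside $B'$. Together with (i), this gives $|B\setminus B'|<4k$. ∎

**4.4 Complexity Analysis.** It remains to show that many small steps cannot add up to a large change of the basis. A *plateau* is an improving sequence whose values lie in an interval of length $\varepsilon$.

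The key observation is that a near-tie among several bases is an approximate kink of the maximum of their value functions. We cannot afford a union bound over all tuples of bases. It will suffice to consider tuples whose members are close to each other.

**LEMMA 4.4.** *With probability at least $1-3N^{-\delta}$, any two bases $C,C'$ of any plateau satisfy $|C'\setminus C|\le6k^2$.*

*Proof.* Call a tuple $(C_0,\dots,C_k)$ of index sets *close* if $|C_0|\le\delta$ and $|C_j\,\triangle\,C_0|\le18k^2$ for all $j$. This notion does not depend on the noise, and there are at most $N^{\delta+18k^3}\le N^{19k^3}$ close tuples.

Condition on $c$. For each close tuple, apply Lemma 4.1 to
$$W(b)=\max_{0\le j\le k}w_{C_j}(b),\qquad L=\Lambda.$$
The probability that the $\varepsilon$-slopes at $b$ form a $(k,\sigma)$-thick set for some close tuple is at most
$$N^{19k^3}(3nk\phi\Lambda/P)^k\le N^{-k^3}\le N^{-\delta}.$$
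Assume that this does not happen and that the event of Lemma 4.2 holds.

Suppose that some plateau contains bases $C,C'$ with $|C'\setminus C|>6k^2$, and take a shortest such plateau. Then $C$ and $C'$ are its ends. We read it from $C$ to $C'$, which may be backwards. By Lemma 4.3, in either direction each member has fewer than $4k$ elements outside its predecessor, and the two differ in fewer than $6k$ elements.

By minimality, every member other than $C'$ differs from $C$ in at most $12k^2$ elements. Hence all members differ from $C$ in at most $12k^2+6k\le18k^2$ elements.

We now select members $C_0=C,C_1,\dots,C_k$ such that the unions $U_j=C_0\cup\dots\cup C_j$ satisfy $|U_j\setminus C|\le6kj$. Let $1\le j\le k$, and suppose that $C_0,\dots,C_{j-1}$ have been selected. Then $C'$ has more than $6k^2-6k(k-1)=6k$ elements outside $U_{j-1}$, and one of them is heavy. Let $C_j$ be the first member that has a heavy constraint $i_j\notin U_{j-1}$.

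Since $C_j\ne C$, it has a predecessor. Only light constraints of the predecessor lie outside $U_{j-1}$. So $C_j$ has fewer than $2k+4k$ elements outside $U_{j-1}$, as required.

The selected tuple is close. Its values differ by at most $\varepsilon$, so (4.2) gives
$$W(b')\ge w_{C_j}(b')\ge W(b)-\varepsilon-\lambda(C_j)\cdot(b'-b)$$
for all $b'$ and $j$. Each $\lambda(C_j)$ is therefore an $\varepsilon$-slope of $W$ at $b$.

For $0\le j<l\le k$ we have $i_l\notin C_j$, and hence $\lambda(C_j)_{i_l}=0$. The rows $\lambda(C_j)-\lambda(C_0)$, restricted to the columns $i_1,\dots,i_k$, thus form a triangular matrix. Its diagonal entries are at least $\sigma$. So the $\varepsilon$-slopes form a $(k,\sigma)$-thick set, a contradiction. ∎

In the event of Lemma 4.4, each member of a plateau differs from the first one in at most $12k^2$ elements. A plateau therefore has at most $N^{12k^2}$ members. All values lie in $[0,d+1]$, so every improving sequence splits into at most $(d+2)/\varepsilon$ plateaus. The height is then at most
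$$(d+2)\,P^{12}N^{12k^2}.$$
The failure event adds at most $3$ to the expectation. This proves the main result.

**THEOREM 4.1.** *For every convex program as in Section 4.1, the expected length of the longest improving sequence is at most*
$$(2d\phi/\gamma)^{O(1)}\;n^{O(\delta^{2/3})},$$
*where the implied constants are absolute. The length obeys the same bound with probability at least $1-3N^{-\delta}$.*

## 5 Lower Bounds

**5.1 A Quadratic Program.** Noise destroys a Klee–Minty cube, but a suitable basis can cancel the noise. We use a theorem of Lueker [16]. There is a constant $\kappa$ such that, for $0<\eta<1/2$ and $r\ge\kappa\ln(2/\eta)$ independent uniform numbers in $[-1,1]$, the following holds with probability at least $1-\eta$: every number in $[-1/2,1/2]$ is within $\eta$ of a subset sum.

**THEOREM 5.1.** *For every $k\ge1$ there is a random strongly convex quadratic program with $n,d,\delta=O(k^2)$ whose height is at least $2^k-1$ with probability at least $1-k4^{-k-1}$. The long sequence adds one constraint per step. After scaling, the program fits Section 4.1, and for each fixed objective it is $(\psi,R)$-stable. The parameters $\phi$, $1/\gamma$, $\psi$ and $R$ are polynomial in $k$.*

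*Proof.* Let $\eta=4^{-k-1}$ and $r=\lceil\kappa\ln(2/\eta)\rceil=O(k)$. Average over random signs. This gives fixed signs $e_1,\dots,e_r$ such that Lueker's conclusion holds with probability at least $1-\eta$ for the numbers $e_l\beta_l$, where the $\beta_l$ are independent and uniform in $[0,1]$.

*The program.* Put $Q=2r+2$ and $v_0=0$. For $1\le j\le k$ and $1\le l\le r$, take variables $u_{jl}\in[0,2]$ and $v_j\in[-Q,Q]$, and constraints
$$u_{jl}\ge\beta_{jl},\qquad v_j\ge\beta_j^\pm\pm\frac14\Big(v_{j-1}+\sum_le_lu_{jl}\Big).$$
The objective is $F(x)=\sum_i\big(c_ix_i+x_i^2/(8Q)\big)$, summed over all $d=k(r+1)$ variables. The numbers $\beta_{jl}\in[0,1]$, $\beta_j^\pm\in[-\frac1{16},\frac1{16}]$ and $c_i\in[\frac54,\frac74]$ are independent and uniform.

The upper corner of the box satisfies all constraints with margin at least $1$. Translation and scaling by polynomial factors therefore give the model of Section 4.1.

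By strong convexity, a step from $x$ to $x'$ gains at least $\|x'-x\|^2/(8Q)$. The constraint normals have length at most $Q$. Dividing the usual slacks by $Q\sqrt{8Q}$ gives stability with $\psi=O(Q^{3/2})$ and $R=O(dQ)$.

*Solutions of subsets.* For a set $G$ of constraints, define $x^*$ greedily. Go through the $u_{jl}$ and then $v_1,\dots,v_k$, and give each variable the least value allowed by $G$ and its interval.

Let $x$ be feasible for $G$, and let $\Delta^+$ and $\Delta^-$ be the sums of the positive and of the negative parts of $x-x^*$. Each variable occurs in the lower bounds of at most one other variable, with coefficient $\pm1/4$. Hence $\Delta^-\le(\Delta^++\Delta^-)/4$, that is, $\Delta^-\le\Delta^+/3$. All partial derivatives of $F$ lie in $[1,2]$, so
$$F(x)-F(x^*)\ge\Delta^+-2\Delta^-\ge\Delta^+/3.$$
Thus $x^*$ is the unique solution of $G$.

*Cancelling the noise.* Put $m_j=(\beta_j^++\beta_j^-)/2$ and $a_j=(\beta_j^+-\beta_j^-)/2$. The targets
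$$t_1=\tfrac14-4a_1,\qquad t_j=-m_{j-1}-4a_j\quad(j\ge2)$$
lie in $[-1/2,1/2]$. With probability at least $1-k\eta$, there are sets $I_j$ whose sums $T_j=\sum_{l\in I_j}e_l\beta_{jl}$ satisfy $|T_j-t_j|\le\eta$ for all $j$.

For $\pi\in\{\pm1\}^k$, let $B(\pi)$ consist of the constraints on $u_{jl}$ with $l\in I_j$, together with the constraint of sign $\pi_j$ on each $v_j$. Its solution has
$$v_j=m_j+\pi_jz_j,\qquad\text{where }z_j=a_j+\tfrac14(v_{j-1}+T_j).$$
By the choice of the targets, $|z_1-\frac1{16}|\le\eta/4$, and $|z_j-\pi_{j-1}z_{j-1}/4|\le\eta/4$ for $j\ge2$. Induction yields
$$\big|z_j-\pi_1\cdots\pi_{j-1}4^{-j-1}\big|\le\eta/3.$$
In particular, $v_j>-Q$, and $\pi_jz_j$ has the sign $\pi_1\cdots\pi_j$.

Almost surely all $\beta_{jl}$ are positive. Removing any constraint from $B(\pi)$ then changes the greedy solution, so $B(\pi)$ is a basis.

*The long sequence.* The other constraint on $v_j$ reads $v_j\ge m_j-\pi_jz_j$. It violates $B(\pi)$ exactly if $\pi_1\cdots\pi_j=-1$. By the greedy description, adding it then leads to the basis with $\pi_j$ reversed.

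Let $y_j=1$ if $\pi_1\cdots\pi_j=-1$, and $y_j=0$ otherwise. A step at $j$ flips $y_j,\dots,y_k$. Taking the largest $j$ with $y_j=1$ decreases the binary number $y_1\dots y_k$ by one. Starting from all ones, we obtain $2^k-1$ steps. ∎

So the bound of Theorem 3.1 is optimal for polynomial $n$, $\psi$ and $R$, up to a logarithmic factor in the exponent.

**5.2 Nonconvex Domains.** Here the long sequence may add several constraints per step.

**THEOREM 5.2.** *Suppose that $D$ in Section 4.1 may be a finite set and $f:D\to[0,1]$ an arbitrary function. Then there are LP-type problems with $\delta\le n=d$, $\phi=2n$ and $\gamma=1/4$ whose height is almost surely $2^{\Omega(n)}$.*

*Proof.* There is a family of $2^{\Omega(n)}$ subsets of $\{1,\dots,n\}$ in which no member is contained in the union of two others [7]. Let $D$ consist of their incidence vectors and $x^\circ=0$. Put $f(0)=1$, $f=0$ elsewhere, and $g_i(x)=x_i-1/4$. Draw $b_i$ uniformly from $[0,1/2]$ and $c_i$ from $[0,1/(2n)]$.

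A member of the family is feasible for $G$ exactly if it is disjoint from $G$. Almost surely all points of $D$ have distinct objective values, and $0$ has the largest. So the problem is LP-type. List the members as $A_1,A_2,\dots$ by increasing value.

For the complement of $A_t\cup A_{t+1}$, only $A_t$, $A_{t+1}$ and $0$ are feasible. Let $B_t$ be a basis of this complement. Its solution is $A_t$. Since $A_{t+1}$ is disjoint from $B_t$, we have $w(B_t)<w(B_{t+1})=w(B_t\cup B_{t+1})$. ∎

## 6 Conclusion

For well-scaled convex programs with polynomially many constraints, inverse polynomial noise makes every improving sequence subexponential. A heuristic may reorder, discard or add constraints at will, as long as each step solves a superset of the current basis and improves the value. For perturbed balls and ellipsoids, repeated scanning needs only polynomially many passes.

The best exponent of $\delta$ in Theorem 4.1 lies between $1/2$ and $2/3$, and we have not determined it. We also do not know whether the algorithm of Matoušek, Sharir and Welzl makes polynomially many steps on stable problems, or whether Theorem 3.2 has an analogue for linear programs. Finally, our bounds limit the harm that the domination heuristic can do on random input. They do not quantify its benefit, which is a question raised in [11].
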